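# The Optimal Deterministic Ratio for Maximizing Revenue in Online Dial-a-Ride with Long Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In Online Dial-a-Ride with time windows, ride requests appear over time, each with a revenue and its own deadline, and the goal is to collect as much revenue as possible. For a single shared deadline, Christman et al. proved that the segmented best path algorithm is 5-competitive if the offline revenue earned just before the deadline is discounted. We allow individual deadlines and discount nothing. We prove that as the ratio of the shortest window to the graph's diameter grows, the best deterministic competitive ratio, in the worst case over graphs, tends to $\varphi^2\approx2.618$, where $\varphi$ is the golden ratio. This holds for any number of servers of any fixed capacity, with uniform or nonuniform revenues. It also holds for the online Traveling Salesperson Problem with time windows. Finally, we show that randomization helps: in the same limit, the best ratio against an oblivious adversary lies between 2 and $16/7\approx2.286$. We place no restriction on running time.*

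## 1 Introduction

In the Online Dial-a-Ride Problem (OLDARP), servers move through a metric space and carry requests from their sources to their destinations. A request is unknown until its release time. When demand exceeds what the servers can handle, the operator must choose among requests, and a natural objective is the total revenue of those it serves. This describes taxi and courier services and, with priority in place of revenue, paratransit and ambulance dispatch.

Christman et al. [5] study this objective with one time limit shared by all requests, a problem they call ROLDARP. They show that no non-preemptive deterministic online algorithm can secure a fixed fraction of what an optimal offline solution earns just before the limit. They therefore move that revenue into an additive term.

In practice each customer has a separate time limit. Any moment may then fall just before somebody's limit, so the difficulty recurs throughout the day and cannot be absorbed by an additive term. We determine how much it costs. We refer to the problem with individual deadlines as ROLDARP-TW.

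Some restriction on the input is unavoidable, since a request with a very short window may expire before an online server can reach it. The relevant parameter is $L/D$, where $L$ is the length of the shortest window and $D$ is the largest travel time between two nodes.

### 1.1 Related work

The *segmented best path* algorithm (SBP) for ROLDARP was introduced in [4]. It divides time into segments and repeatedly serves the most valuable set of requests that fits in one. Christman et al. [5] proved that its ratio is exactly 5 when the last $2D$ time units of the offline solution are discounted. They also gave a general deterministic lower bound of 2 in that setting.

Earlier online work on individual deadlines mostly concerns requests located at single points. Irani, Lu and Regan [9] treat windows of equal length. Krumke, Megow and Vredeveld [12] do so on the line and on the uniform metric. For the latter they give competitive algorithms and a deterministic lower bound of 2.

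The closest work is that of Azar and Vardi [1], who allow arbitrary windows in general metrics, with uniform revenues and unit service times. They show that no bounded ratio is possible for $L<D/2$, and they give an $O(1)$-competitive algorithm for $L>9D$. For each metric separately, they prove a lower bound of 1.002 when $L$ is at most the length of a shortest tour of all nodes. They also show that the ratio tends to 1 when $L$ is much larger than that length. Chawla and Christou [3] handle shorter windows using predictions. Demange, Ellison and Jouve [6] study the case $L=D$ with a minimum delay between releases. We know of no earlier tight constant for long windows in general metrics.

Several of our tools have precedents:

- Segments, and the charge for requests that the algorithm serves before the offline solution does, come from [4, 5].
- Rounding windows to segments and shifting the offline route are used in [1, 8].
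- Choosing the cheapest of several cuts adapts the shifting technique [2].
- Favoring urgent work by a factor of $\varphi$ is familiar from packet scheduling [10], where the optimal deterministic ratio is $\varphi$ [13].
- Reissuing a request that the algorithm has just served is a standard adversarial device [11, 12].
- Our randomized analysis shares revenue through prices, as in primal-dual analyses of online allocation [7].

### 1.2 Our results

Let $\varphi=(1+\sqrt5)/2$, and suppose that the online algorithm and the offline solution each have $k$ servers of capacity $q$.

We first show that no deterministic algorithm is better than $\varphi^2$-competitive, however large $L/D$ is. This holds even with uniform revenues on a star (Section 2.1). We then show that the *reserved best path* algorithm (RBP) has ratio
$$\varphi^2+O\big((qD/L)^{1/3}\big)$$
on every graph and for arbitrary revenues, once $L/(qD)$ exceeds an absolute constant (Section 3). Hence **the optimal deterministic ratio tends to $\varphi^2$ as $L/D\to\infty$.** The upper bound has no additive term, and it gives the online servers no extra time or speed.

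We next consider randomized algorithms against an oblivious adversary. We prove a lower bound of 2 for every $L/D$, and an upper bound that tends to $16/7$ as $L/D\to\infty$ (Section 4). Finally, we carry these results over to requests at single points and state what they imply for ROLDARP (Section 5).

Like SBP, our algorithms solve NP-hard subproblems exactly. We do not determine the exact randomized ratio, or the exact deterministic ratio at a fixed value of $L/D$.

## 2 Preliminaries

An instance of ROLDARP-TW has a complete graph whose edge weights are travel times. The weights satisfy the triangle inequality and are at most $D$. The graph is known in advance, and $k$ servers start at its origin at time 0. Each server can carry at most $q$ requests at once.

There are finitely many requests $r=(s,d,t,\delta,p)$. Here $s$ is the source, $d$ the destination, $t\ge0$ the release time, $\delta\ge t+L$ the deadline and $p>0$ the revenue. The algorithm learns of $r$ at time $t$. It earns $p$ if a server picks $r$ up at $s$ no earlier than $t$ and delivers it to $d$ no later than $\delta$, without unloading it in between.

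We fix an optimal offline solution OPT and write $rev(\cdot)$ for the revenue of a solution or a set of requests. An algorithm ALG is $\rho$-competitive if $rev(\mathrm{OPT})\le\rho\cdot rev(\mathrm{ALG})$ on every instance. For a randomized algorithm we use its expected revenue on a fixed instance.

**Segments and batches.** For the upper bounds we scale time so that $D=1$. Fix an integer $K\ge2$, and divide time into consecutive half-open *segments* of length
$$\ell\ge(2q+2)K.$$
Except in Section 4, segment $i$ is $[i\ell,(i+1)\ell)$ and $\ell=(2q+2)K$.

Let $a(r)$ and $b(r)$ be the first and last segments contained in the window of $r$. Rounding removes less than one segment from each end of the window. So for every integer $M\ge 1$,
$$L\ge(M+2)\ell\quad\Longrightarrow\quad b(r)-a(r)\ge M.\tag{1}$$
A request is *pending* in segment $i$ if $a(r)\le i\le b(r)$ and the algorithm has not served it in an earlier segment.

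A *batch* is a set of requests that $k$ empty servers can deliver within time $\ell$, whichever nodes they start from, if windows are ignored. Every subset of a batch is a batch. In each segment an algorithm can serve any batch of pending requests, finishing with its servers empty.

The next lemma is the only place where our upper bounds use the travel times.

**Lemma 1.** *There are disjoint batches $O_j$ such that OPT picks up every request of $O_j$ in segment $j$ and*
$$\sum_j rev(O_j)\ge(1-1/K)\,rev(\mathrm{OPT}).$$
*Every $r\in O_j$ satisfies $a(r)\le j+1$ and $b(r)\ge j-1$.*

*Proof.* Segment $j$ contains $K$ disjoint intervals of length $2q+2$. Choose the one in which OPT picks up the least revenue, and write it as $[g,g+2q+2)$, measuring time from the start of the segment. Let $O_j$ consist of the requests that OPT picks up in the rest of the segment. This gives the revenue bound.

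To see that $O_j$ is a batch, let each server imitate one server of OPT, handling only requests of $O_j$.

1. It moves to the first pickup before time $g$, follows the offline route up to the last node reached by time $g$, and delivers the requests still on board one at a time. This takes at most $1+g+q$.
2. It does the same for the part of the segment after the chosen interval. This takes at most $1+(\ell-g-2q-2)+q$.

A part with no pickup is skipped. The total time is at most $\ell$.

Finally, a request in $O_j$ is released before segment $j+1$ begins, and its deadline is no earlier than the end of segment $j-1$. ∎

**The algorithm.** RBP assumes $L\ge(2K^2+2)\ell$. By (1), every request then satisfies
$$a(r)\le b(r)-2K^2.\tag{2}$$
So the requests that will expire soon are all known, and RBP can plan for them offline.

To decide how far ahead to plan, RBP groups segments into epochs. For each multiple $c\ge0$ of $K$, let $\mu(c)$ be the largest revenue of a batch all of whose requests satisfy $c\le b(r)<c+K$. This maximum ranges over all requests, whether served or not.

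For $m\ge0$, the *cut* $c_m$ is the minimizer of $\mu$ among the $K$ multiples of $K$ in $[mK^2,(m+1)K^2)$, with ties going to the smallest. By (2), $\mu(0)=0$, so $c_0=0$. *Epoch* $m$ consists of segments $c_m,\dots,c_{m+1}-1$, and it has at least $K$ segments. A request is *due* in the epoch containing segment $b(r)$.

> **Algorithm 1: Reserved Best Path (RBP).** For each epoch $m=0,1,2,\dots$:
>
> 1. At the start of the epoch, compute $c_{m+1}$. Let $U_m$ be the set of unserved requests due in the epoch.
> 2. Compute a *plan* of maximum total revenue. A plan consists of disjoint batches $P_i\subseteq U_m$, one for each segment $i$ of the epoch, such that $b(r)\ge i$ for all $r\in P_i$.
> 3. At the start of each segment $i$ of the epoch, find a maximum-revenue batch $G_i$ among the pending requests that are due in later epochs.
> 4. In segment $i$, serve $P_i$ if $\varphi\cdot rev(P_i)\ge rev(G_i)$. Otherwise serve $G_i$ and abandon $P_i$.

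Steps 1 and 2 involve only requests with $b(r)<(m+2)K^2\le c_m+2K^2$. By (2), these have been released when the epoch starts, so RBP is an online algorithm. The batches $G_i$ of epoch $m$ avoid $U_m$, so every request of $P_i$ is still pending in segment $i$.

### 2.1 General lower bound

**Theorem 2.** *Fix $k,q\ge1$, and let $\rho<\varphi^2$, $\lambda$ and $C$ be positive constants. There is a star metric on which, for every deterministic online algorithm ALG, some instance with uniform revenues and $L\ge\lambda D$ satisfies*
$$rev(\mathrm{OPT})>\rho\cdot rev(\mathrm{ALG})+C.$$

*Proof idea.* The adversary issues long-lived groups of requests worth 1 and expiring groups worth $x\approx1/\varphi$. A new long-lived group appears next to an expiring group just before its deadline, provided no online server is nearby. An offline server collects both, earning $1+x$ per visit. An online server gets only one group per visit.

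Whenever the algorithm takes a long-lived group, the adversary repeats this pattern at the same place. The offline solution postpones its visit there and collects the older group as well. Each online visit therefore earns either 1 against $2+x$, or $x$ against $1+x$. Both ratios equal $\varphi^2$ when $x=1/\varphi$. The full proof is in Appendix 6.1. ∎

## 3 Deterministic algorithms

### 3.1 Upper bound on the greedy rule

We begin with the direct analogue of SBP, which serves a maximum-revenue batch of pending requests in every segment. Call this algorithm GREEDY.

**Proposition 3.** *If $L\ge6(q+1)KD$, then GREEDY is $3/(1-1/K)$-competitive.*

*Proof.* By (1), $b(r)\ge a(r)+1$. Together with Lemma 1, this shows that for $r\in O_j$ the range $[a(r),b(r)]$ contains $j-1$ or $j+1$. So if GREEDY never serves $r$, then $r$ is pending in one of those two segments. The requests of $O_j$ that are pending in a given segment form a batch, and GREEDY earns at least their revenue in that segment. Summing over $j$, the requests of $\bigcup_jO_j$ that GREEDY misses are worth at most $2\,rev(\mathrm{GREEDY})$. Those it serves are worth at most $rev(\mathrm{GREEDY})$. ∎

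The three units of this bound pay for requests that have just appeared, requests that are about to expire, and requests that the algorithm takes before OPT does. RBP improves on it because revenue earned from its plan never incurs the third charge.

### 3.2 Upper bound on RBP

We first show that little revenue is at risk near the cuts.

**Lemma 4.** $\sum_m\mu(c_m)\le rev(\mathrm{OPT})/K$.

*Proof.* For each multiple $c$ of $K$, take a batch attaining $\mu(c)$. These batches are disjoint, since their values of $b(r)$ lie in disjoint ranges. By (2), each request in the batch for $c$ satisfies $a(r)\le c\le b(r)$. Serving that batch in segment $c$, for every $c$, is therefore a feasible solution. Hence $\sum_c\mu(c)\le rev(\mathrm{OPT})$. The claim follows because each $\mu(c_m)$ is the minimum of its own block of $K$ terms in this sum. ∎

Next we show that the plan is worth almost as much as the reserved requests that OPT picks up during the epoch or in the segments adjacent to it. Let
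$$Z_m=U_m\cap\bigcup_{j\ge c_m-1}O_j.$$

**Lemma 5.** *For every epoch $m$,*
$$\sum_{i=c_m}^{c_{m+1}-1}rev(P_i)\ \ge\ (1-2/K)\,rev(Z_m)-2\mu(c_m).$$

*Proof.* It suffices to exhibit one plan with this revenue. Write $c=c_m$, and for each segment $i$ of the epoch let $A_i=U_m\cap O_{i+1}$. By Lemma 1, every $r\in A_i$ has $b(r)\ge i$, so the batches $A_i$ form a plan.

Any $r\in U_m\cap O_j$ satisfies $j\le b(r)+1\le c_{m+1}$. Thus this plan contains all of $Z_m$ except the two batches $U_m\cap O_{c-1}$ and $U_m\cap O_c$.

From each of these two batches, delete the requests with $b(r)<c+K$. Every request of $U_m$ has $b(r)\ge c$, so each deletion loses at most $\mu(c)$. Call the remaining batches $F_1$ and $F_2$. Either can be assigned to any of the segments $c,\dots,c+K-1$, all of which belong to the epoch.

Now discard the two least valuable of the $K+2$ disjoint batches
$$F_1,\ F_2,\ A_c,\dots,A_{c+K-1}.$$
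This loses at most $\frac{2}{K+2}rev(Z_m)$. The number of surviving $F$-batches equals the number of discarded $A$-batches, so each surviving $F$-batch can take a vacated segment. The result is a plan with the required revenue. ∎

We can now prove the main theorem.

**Theorem 6.** *Let $K\ge6$ be an integer. If $L\ge4(q+1)K(K^2+1)D$, then*
$$rev(\mathrm{OPT})\le\frac{\varphi^2}{1-5/K}\,rev(\mathrm{RBP}).$$

*Proof.* The hypothesis says that $L\ge(2K^2+2)\ell$, as RBP requires. Let $B$ be the union of the batches $G_i$ that RBP serves.

Consider a request $r\in O_j\setminus B$ that is due in epoch $m$. It belongs to no plan of an earlier epoch, so it is unserved when epoch $m$ starts. That is, $r\in U_m$. There are two cases.

*Case $j\ge c_m-1$.* Then $r\in Z_m$.

*Case $j\le c_m-2$.* Then segment $j+1$ lies in an earlier epoch. Since $a(r)\le j+1<c_m\le b(r)$, the request is pending in segment $j+1$, and it is due in a later epoch. It is therefore eligible for $G_{j+1}$. The requests of $O_j$ that fall in this case form a batch, so together they are worth at most $rev(G_{j+1})$.

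Combining the two cases with Lemma 1 gives
$$(1-1/K)\,rev(\mathrm{OPT})\le rev(B)+\sum_i rev(G_i)+\sum_m rev(Z_m).\tag{3}$$
The sets $Z_m$ are disjoint and OPT serves them, so $\sum_m rev(Z_m)\le rev(\mathrm{OPT})$. Lemmas 4 and 5 then give
$$\sum_m rev(Z_m)\le\sum_i rev(P_i)+\frac4K\,rev(\mathrm{OPT}).\tag{4}$$
From (3) and (4),
$$(1-5/K)\,rev(\mathrm{OPT})\le rev(B)+\sum_i\big(rev(G_i)+rev(P_i)\big).\tag{5}$$

It remains to bound the contribution of each segment $i$ to the right-hand side of (5).

If RBP serves $P_i$, the segment adds nothing to $B$, and $rev(G_i)\le\varphi\, rev(P_i)$. Its contribution is at most
$$(1+\varphi)\,rev(P_i)=\varphi^2\,rev(P_i).$$

If RBP serves $G_i$, the segment adds $G_i$ to $B$, and $rev(P_i)<rev(G_i)/\varphi$. Its contribution is at most
$$(2+1/\varphi)\,rev(G_i)=\varphi^2\,rev(G_i).$$

So the right-hand side of (5) is at most $\varphi^2\,rev(\mathrm{RBP})$. ∎

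Taking the largest admissible $K$ gives the ratio $\varphi^2+O((qD/L)^{1/3})$ stated in Section 1.2.

## 4 Randomized algorithms

The adversary of Theorem 2 reacts to the positions of the online servers. We now consider an oblivious adversary, which must fix the instance in advance.

### 4.1 Lower bound

**Theorem 7.** *Fix $k,q\ge1$ and $\lambda>0$. No randomized algorithm is better than 2-competitive on instances with $L\ge\lambda D$, even with uniform revenues on a star and with an additive constant allowed.*

*Proof idea.* Many requests expire at the same moment, and a new request appears next to a random few of them just before they do. The offline solution collects two requests per visit, while an online server almost never does. The details are in Appendix 6.2. ∎

### 4.2 Upper bound

Our algorithm, *lottery best path* (LBP), draws each batch from a distribution chosen with the help of prices. If $r$ is pending in segment $i$ and is served there with probability $y$, its *price* is
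$$
g_{r,i}(y)=\begin{cases}
\min\{1,\ \tfrac12+\tfrac1{16y}\}&\text{if } i=a(r),\\[2pt]
\tfrac12&\text{if } a(r)<i<b(r),\\[2pt]
1&\text{if } i=b(r).
\end{cases}
$$
The first expression is taken to be 1 at $y=0$. Thus a request counts fully in its last segment and by half in the middle of its window. In its first segment it counts for less the more likely it is to be served. We write $p_r$ for the revenue of $r$.

> **Algorithm 2: Lottery Best Path (LBP).**
>
> 1. Choose $z$ uniformly from $\{0,\dots,K-1\}$ and set $\ell=2^z(2q+2)K$. Choose $\theta$ uniformly from $[0,\ell)$. Segment $i$ is $[\theta+i\ell,\ \theta+(i+1)\ell)$.
> 2. At the start of each segment $i\ge0$, find a distribution over batches of pending requests that maximizes
> $$\sum_{r\text{ pending}}p_r\int_0^{y_r}g_{r,i}(y)\,dy,$$
> where $y_r$ is the probability that the batch contains $r$.
> 3. Draw a batch from this distribution and serve it.

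**Theorem 8.** *Let $K\ge8$ be an integer. If $L\ge3(q+1)K2^KD$, then*
$$rev(\mathrm{OPT})\le\frac{16/7}{1-7/K}\,\mathbb E[rev(\mathrm{LBP})].$$

*Proof.* We have $L\ge3\ell$ for every $z$. By (1), $a(r)<b(r)$, so the prices are well defined.

*Removing borderline requests.* Consider a fixed time interval of length $u$. Given $\ell$, the probability that it contains exactly one segment boundary is 0 if $\ell\le u/2$, and at most $\min\{1,u/\ell\}$ otherwise. Over the $K$ possible values of $\ell$, these bounds sum to at most $1+1+\frac12+\frac14+\dots=3$. The overall probability is therefore at most $3/K$.

Suppose OPT picks up $r$ at time $\tau$, and let $j$ be the segment containing $\tau$. Then $a(r)=j$ precisely when $[t,\tau]$ contains exactly one boundary, and $b(r)=j$ precisely when $(\tau,\delta]$ does. Apply Lemma 1, and delete from each $O_j$ the requests with $a(r)=j$ or $b(r)=j$. The remaining batches satisfy
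$$\mathbb E\Big[\sum_j rev(O_j)\Big]\ge(1-7/K)\,rev(\mathrm{OPT}).\tag{6}$$
From now on we condition on $z$ and $\theta$, which fixes the batches $O_j$.

*Assigning credit.* Condition on the history before segment $i$, and write $g_r=g_{r,i}(y_r)$. Let $S$ be any batch of pending requests. Shifting probability toward $S$ cannot increase the objective in Step 2. Taking the derivative in that direction gives
$$\sum_{r\in S}p_rg_r\le\sum_{r\text{ pending}}p_ry_rg_r.\tag{7}$$

In segment $i$ we give each pending request $r$ two kinds of credit:

- it receives $p_r(1-g_r)$ if it is served in this segment;
- it receives $p_rg_r/2$ if $r\in O_{i-1}\cup O_{i+1}$, whether or not it is served.

Apply (7) to the pending parts of $O_{i-1}$ and of $O_{i+1}$, and average. This bounds the credit of the second kind by $\sum p_ry_rg_r$. The credit of the first kind has expectation $\sum p_ry_r(1-g_r)$. The expected credit in the segment is thus at most $\sum p_ry_r$, which is the expected revenue of LBP in the segment.

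All credits are nonnegative. By (6), it now suffices to show that each $r\in O_j$ receives expected total credit at least $\frac7{16}p_r$.

*Bounding the credit of one request.* We measure credit in units of $p_r$. The request is always pending in segment $a(r)$. Condition on the history before that segment, and let $y$ and $g$ be the probability and price of $r$ there. Since $a(r)\le j+1$ and $a(r)\ne j$, there are two cases.

*Case $a(r)\in\{j-1,j+1\}$.* The expected credit in segment $a(r)$ alone is $y(1-g)+g/2$. If $y\le\frac18$, then $g=1$ and this equals $\frac12$. Otherwise it equals
$$\frac3{16}+\frac y2+\frac1{32y}\ \ge\ \frac3{16}+2\sqrt{\frac1{64}}=\frac7{16}.$$

*Case $a(r)\le j-2$.* We claim that if $r$ is not served in segment $a(r)$, then it later receives credit at least $\frac12$. If it is served strictly between $a(r)$ and $b(r)$, it receives $\frac12$ at that time. Otherwise it remains pending through segment $b(r)$, and one of the following holds:

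- $b(r)=j-1$. Its price in segment $j-1$ is 1, so it receives $\frac12$ there.
- $b(r)\ge j+1$. Its price is at least $\frac12$ in segments $j-1$ and $j+1$, so it receives at least $\frac14$ in each.

This proves the claim. The expected credit is therefore at least
$$y(1-g)+\frac{1-y}2=\frac12-y\Big(g-\frac12\Big)\ge\frac12-\frac1{16}=\frac7{16}.\qquad∎$$

## 5 Point requests and a common time limit

In the online Traveling Salesperson Problem with time windows, a request asks a server to stay at one node for a given service time within its window.

**Corollary 9.** *Theorems 6 and 8, with $q=1$, hold for point requests whose service times are at most $D$. Theorems 2 and 7 hold for point requests with uniform revenues, both when all service times are zero and when they share one positive value.*

*Proof.* In Lemma 1, finishing a service in progress replaces delivering the request on board, and it also takes at most $D$. The rest of the upper-bound proofs is unchanged. In the lower-bound constructions, replace each ride and its return trip by a stay of length $2\eta$, or of length 0, at the source of the ride. ∎

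For one server, uniform revenues and a common service time, this is the problem of Azar and Vardi [1], with real rather than integer release times and deadlines. Its deterministic ratio, in the worst case over metrics of diameter at least the service time, therefore tends to $\varphi^2$ as $L/D\to\infty$. This is consistent with their ratio of $1+o(1)$ for very long windows, because a tour of our star is much longer than $L$.

We finish by returning to ROLDARP, where $k=q=1$, every deadline equals $T$, and $D=T/f$.

**Corollary 10.** *Let $K\ge6$, and let $c$ be the revenue that OPT earns in the last $8K(K^2+1)T/f$ time units of a ROLDARP instance. If RBP ignores the requests released during that time, then*
$$rev(\mathrm{OPT})\le\frac{\varphi^2}{1-5/K}\,rev(\mathrm{RBP})+c.$$

*Proof.* OPT earns at most $c$ from the ignored requests, and Theorem 6 applies to the others. ∎

For large $K$ this factor is well below the 5 of [5]. However, it discounts a longer final period than the $2T/f$ used there, so the two guarantees are incomparable.

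## 6 Appendix

### 6.1 Proof of the general lower bound

*Proof of Theorem 2.* Choose positive integers $v\le w$ such that $x=v/w$ satisfies
$$\rho_x:=\min\{2+x,\ (1+x)/x\}>\rho.$$
This is possible because both terms equal $\varphi^2$ at $x=1/\varphi$. Fix an integer $\Lambda\ge2\lambda$. Let $0<\gamma\le\frac16$ be small and let $n>\Lambda$ be a large integer. Set
$$h=1+5\gamma,\qquad T=hn+\Lambda,\qquad N=\lceil k(T+2)\rceil,\qquad \eta=\frac{\gamma}{2(n+1)w}.$$
We call the integers $\sigma=\Lambda,\dots,n$ *slots*. Slot $\sigma$ has *deadline* $h\sigma$ and *trigger time* $h\sigma-\gamma$.

**The graph.** Take a star centered at the origin, with $N$ spokes for each slot. Each spoke has a source node at distance $\frac12+2\gamma$ from the center and a destination node a further $\eta$ out. Every request on a spoke goes from its source to its destination. The diameter is $1+4\gamma+2\eta\le2$.

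We let the online servers move continuously on the star and turn around anywhere, which can only help them. We consider only times up to $T$.

The *gate* of a spoke is its point at distance $\frac12$ from the center. A server begins a *round* at a spoke when it reaches the gate, unless its current round is already at that spoke. Its previous round ends at that moment. We regard rounds as closed time intervals.

Distinct gates are at distance 1, so the rounds of one server begin at least one time unit apart. There are thus at most $k(T+1)$ rounds in total.

A spoke is *guarded* while some server has a round there. A *guard period* of a spoke is a maximal interval during which it is guarded.

**The requests.** All requests have the same revenue, which we scale to $1/w$. A *short group of slot $\sigma$* consists of $v$ requests with deadline $h\sigma$, so it is worth $x$. A *long group* consists of $w$ requests with deadline $T$, so it is worth 1. The adversary follows three rules.

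1. At time 0, each of the $N$ spokes of slot $\sigma$ receives a short group of slot $\sigma$.
2. At the trigger time of slot $\sigma$, every unguarded spoke that has received a short group of slot $\sigma$, served or not, receives a long group.
3. Suppose a guard period of a spoke ends at time $\tau\le n-\Lambda$, and no short group it has received has a trigger time later than $\tau$. Then at time $\tau$ the spoke receives a short group of slot $\lceil\tau\rceil+\Lambda$. We call this group a *refill*.

Each rule depends only on the movements of the servers so far. Since ALG is deterministic, the rules define a fixed instance. Every window has length at least $\Lambda\ge\lambda D$.

The rules have three consequences at each spoke.

- (a) The next group after a short group is released no earlier than that short group's trigger time.
- (b) The next group after a long group is a refill.
- (c) Nothing is released during a guard period, except possibly at its last instant, when no server is at the source.

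**The revenue of ALG.** Say that a guard period *claims* the last group released at its spoke before the period begins. We show that every request served by ALG belongs to a claimed group.

Suppose ALG picks up a request of group $\Gamma$ during a guard period that began at time $\tau_0$. By (c), $\Gamma$ was released before $\tau_0$. The pickup occurs no earlier than $\tau_0+2\gamma$, because the server must travel from the gate to the source. If this period does not claim $\Gamma$, then the next group at the spoke was also released before $\tau_0$. There are two cases.

- If $\Gamma$ is short, then by (a) its trigger time precedes $\tau_0$. Its deadline precedes $\tau_0+\gamma$, so the pickup comes too late.
- If $\Gamma$ is long, then by (b) the next group was released at the end of an earlier guard period. That period began after $\Gamma$ was released, because long groups appear only on unguarded spokes. So that period claimed $\Gamma$.

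Let $\alpha$ and $\beta$ be the numbers of claimed long and short groups. There are no more guard periods than rounds, so
$$rev(\mathrm{ALG})\le\alpha+x\beta,\qquad \alpha+\beta\le k(T+1)=k(n-\Lambda+1)+k(5\gamma n+2\Lambda).\tag{8}$$

**The revenue of OPT.** For a spoke $X$, let $n_X$ be the number of long groups it receives, and let $\alpha_X$ be the number of these that are claimed.

Call a spoke *late* if it is guarded at some time in $(n-\Lambda,T]$. At most $k(T-n+\Lambda+2)$ rounds meet this interval, so there are at most $k(5\gamma n+2\Lambda+2)$ late spokes.

Suppose $X$ is not late and $\alpha_X\ge1$. Its last guard period ends at some time $\tau\le n-\Lambda$. By rule 3, it then has a short group with a trigger time after $\tau$. By rule 2, it receives a long group at that trigger time, and this group is never claimed. Hence $n_X-1\ge\alpha_X$. For a late spoke we still have $n_X-1\ge\alpha_X-1$. Therefore
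$$\sum_X\max\{n_X-1,0\}\ge\alpha-k(5\gamma n+2\Lambda+2).\tag{9}$$

Assign each spoke with $n_X\ge2$ to the slot at whose trigger time it received its last long group. The initial short group can trigger only the first long group, so this spoke received a refill of that slot.

A refill of slot $\sigma$ requires a round to end in $(\sigma-\Lambda-1,\ \sigma-\Lambda]$, and each server ends at most one round in this interval. So at most $k$ spokes are assigned to each slot. Bring this number up to exactly $k$ by adding some of the slot's original $N$ spokes that are never guarded. Enough exist because $N\ge k(T+1)+k$, and each has $n_X=1$. No spoke is assigned to two slots.

Now consider the following offline solution. At the trigger time of each slot, the $k$ servers are at the sources of its $k$ assigned spokes. Each server serves all long groups of its spoke, together with the short group of that slot.

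This is at most $(n+1)w$ requests, and each takes $2\eta$ including the return trip. The server therefore finishes within time $\gamma$, which meets the deadline. It then has time $h-\gamma=1+4\gamma$ before the next trigger, exactly the distance to its next source. The first sources can also be reached in time, since $h\Lambda-\gamma\ge\frac12+2\gamma$.

The visit to $X$ earns $n_X+x=(1+x)+(n_X-1)$. Using (8), (9) and $x\le1$, we obtain
$$
\begin{aligned}
rev(\mathrm{OPT})&\ge(1+x)\,k(n-\Lambda+1)+\sum_X\max\{n_X-1,0\}\\
&\ge(2+x)\alpha+(1+x)\beta-k(15\gamma n+6\Lambda+2)\\
&\ge\rho_x\,rev(\mathrm{ALG})-k(15\gamma n+6\Lambda+2).
\end{aligned}
$$

The first line also gives $rev(\mathrm{OPT})\ge k(n-\Lambda)$. For all sufficiently large $n$, the error term is therefore at most $16\gamma\,rev(\mathrm{OPT})$, and so
$$rev(\mathrm{OPT})-\rho\,rev(\mathrm{ALG})\ge\Big(1-\frac{\rho(1+16\gamma)}{\rho_x}\Big)rev(\mathrm{OPT}).$$
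Choose $\gamma$ so that the coefficient on the right is positive. The right-hand side then exceeds $C$ once $n$ is large enough. ∎

### 6.2 Proof of the randomized lower bound

*Proof of Theorem 7.* Use the graph and parameters of Appendix 6.1 with $v=w=1$, so that every group is a single request of revenue 1. Keep rule 1 and drop rules 2 and 3. Instead, for each slot independently, choose $k$ of its $N$ spokes uniformly at random, and release a long request at each of them at the trigger time.

By visiting the chosen spokes as before, OPT earns at least $2k(n-\Lambda+1)$.

Fix a deterministic algorithm. Each spoke receives at most two requests. A single round can pick up both in time only if it is in progress at the trigger time. Indeed, a round that has already ended misses the long request, and a round that begins later reaches the source after the short request's deadline.

At most $2k$ spokes are guarded at any instant. The set of spokes guarded at a trigger time is independent of that slot's random choice, so the expected number of them that are chosen is at most $2k^2/N$. Since $N\ge kn$,
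$$\mathbb E[rev(\mathrm{ALG})]\le k(T+1)+\frac{2k^2n}{N}\le k(hn+\Lambda+3).$$

By averaging, every randomized algorithm satisfies the same bound on some fixed instance from this distribution. Taking $\gamma$ small and then $n$ large proves the theorem. ∎
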